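# Abundance of Weak Classifiers Under Arbitrary Distributions

Claude

*Autonomous unpublished manuscript*

***Abstract*— Weak classifiers are attractive because they can be found by guessing. For a perceptron under the uniform distribution on the $d$-dimensional cube, Ji and Ma found that about $\exp(d/\nu^2)$ guesses yield a classifier with error $1/2-1/\nu$. Guessing then takes polynomial time once the weakness factor $\nu$ reaches $\sqrt{d/\ln d}$. We determine the corresponding law for arbitrary distributions. It is $\exp(d/\nu)$, up to a factor $O(\ln\nu)$ in the exponent. A randomized algorithm that guesses perceptrons without seeing labels attains this law for every distribution and every target, with no margin assumption. No method of guessing does better in the worst case, whatever classifiers it uses, and nearly the same lower bound holds for binary features. The critical weakness factor is therefore $d$, up to logarithms. The results also give the metric entropy of halfspaces near radius $1/2$ and the tradeoff between the number and the tolerance of statistical queries. The same construction shows that Forster's sign-rank bound for Sylvester's Hadamard matrices is tight up to a constant factor.**

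***Index Terms*—Weak classifiers, random sampling, time-complexity, metric entropy, statistical queries, sign-rank.**

## I. Introduction

A combination of weak classifiers has two costs: the number of its members, and the effort needed to find each member. The first is well understood. If classifiers with error $1/2-1/\nu$ are available under every reweighting of the data, a vote of about $\nu^2$ of them is accurate [2], [3]. The second decides whether anything has been gained over training one strong classifier.

Following Kleinberg [4], Ji and Ma [1] proposed to find the members by drawing hyperplanes at random and testing them. This works if weak classifiers are abundant. They computed the abundance for a binary perceptron under the uniform distribution, where the number of draws grows like $\exp(d/\nu^2)$. From this they obtained a critical weakness factor of order $\sqrt{d/\ln d}$.

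One distribution does not settle the matter. Real data are not uniform, and the combining procedure itself keeps changing the distribution by concentrating on the hard samples. What the method needs is a guarantee for every distribution.

The problem addressed here is to find the best such guarantee. We show that the exponent is $d/\nu$ rather than $d/\nu^2$. A small advantage can be spread thinly over all samples, at a cost of $d/\nu^2$ in the exponent. It can also be concentrated on a fraction $1/\nu$ of the samples, at a cost of about $d/\nu$. We prove that the second price always suffices, and that for some distributions nothing substantially cheaper exists.

Section II gives background and earlier work, and Section III defines the cost of a weak classifier. Section IV describes the algorithm. Section V constructs two hard problems. Section VI states the theorems and their consequences, and Section VII concludes. The longer proofs are in the Appendixes.

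## II. Background

### A. Performance and Efficiency

Feature vectors $x\in R^d$ are drawn from a distribution $p$. A classifier is a measurable function with values $\pm1$. A perceptron, or halfspace, is a classifier $\operatorname{sgn}(w^Tx-b)$, where $\operatorname{sgn}(0)=1$. The labels are given by an unknown target perceptron $f$. We write
$$\langle h,f\rangle=E_x[h(x)f(x)]=1-2\Pr(h(x)\ne f(x)).$$
As in [1], time is measured by the number of classifiers drawn and tested. The letters $C$ and $C_0$ denote absolute constants, and $[n]=\{1,\dots,n\}$.

### B. Previous Work

Beyond the example in [1], a random hyperplane is known to have an advantage proportional to the margin of the data, with constant probability [5]. Without a margin, two extremes were understood.

For constant $\nu$, Haussler's bound [6] shows that $e^{O(d)}$ guesses suffice. For $\nu$ of order $d$, polynomially many suffice by Forster's argument [7], which first rescales the data into an isotropic position. Sherstov [8] deduced from Forster's theorem that only $O(d^2)$ halfspaces can be nearly orthogonal. The rescaling can be computed in strongly polynomial time [9]. Alman, Patel, and Servedio [10] recently combined it with $2^{\tilde O(\sqrt d)}$ guesses to find regions of probability $2^{-\tilde O(\sqrt d)}$ on which a halfspace is almost constant. For the range between the two extremes, we know of no earlier bounds that determine the exponent.

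Several of our tools have known sources. The rescaling in Section IV is a fixed-point iteration of Maronna's type [11], and it plays the role of Forster's position. Sampling in proportion to a determinant, and the identities in Lemma 3, are due to Dereziński, Warmuth, and Hsu [12]. Letting one term of a weighted sum dominate the others is a standard device [13], as is selecting terms by quadratic exponents [14]. Unpredictable paths were introduced in percolation theory by Benjamini, Pemantle, and Peres [15], and our path adapts a construction of Häggström and Mossel [16]. We prove the versions that we need.

### C. Questions Considered

1) How many guesses are needed to find a weak classifier under an arbitrary distribution?
2) How weak must the classifier be for this number to be polynomial?
3) Does it help to guess classifiers more complicated than perceptrons?

## III. Weak Classifiers and Their Cost

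A classifier $h$ is *$\nu$-weak* for $f$ if its error is at most $1/2-1/\nu$, that is, if $\langle h,f\rangle\ge2/\nu$.

A *generator* is a random classifier $h$ whose law may depend on $p$ and $\nu$, but not on $f$. The labels are used only to accept or reject a draw. The average number of draws until acceptance is
$$\overline K=1/\Pr(h\text{ is }\nu\text{-weak for }f).\tag{1}$$
The generator of [1], a random direction together with a random point for the hyperplane to pass through, is one example. Our upper bound uses a generator of perceptrons. Our lower bounds allow all generators and all classifiers.

The VC-dimension alone does not make weak classifiers abundant. The parity functions of $d$ uniform bits have VC-dimension $d$. By Parseval's identity, a classifier is $\nu$-weak for at most $\nu^2/4$ of them, so some target has $\overline K\ge2^{d+2}/\nu^2$. A good generator for perceptrons must therefore use their geometry.

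## IV. Algorithm

The algorithm guesses a subspace of weight vectors of dimension $O(d/\nu)$, and then guesses a perceptron inside that subspace.

Let $D=d+1$, and replace $x$ by the unit vector in the direction of $(x,1)$. Every perceptron then has the form $\operatorname{sgn}(w^Tx)$ with $w\in R^D$.

### A. Rescaling the Feature Vectors

*Lemma 1:* For every $p$ there are a subspace $V$ with $p(V)\ge1/2$, a positive definite map $H$ of $V$, and a positive function $c$ on $V$ with the following property. The vector $z$, defined as $c(x)Hx$ for $x\in V$ and as $0$ otherwise, satisfies
$$E[zz^T]=I_V,\qquad \|z\|^2\le2D.\tag{2}$$

The proof is in Appendix A.

### B. Random Sampling of a Subspace

Let $r=\dim V$ and $F=r+2D$. Draw a *frame* $z_1,\dots,z_F$ whose density, relative to $F$ independent copies of $z$, is proportional to $\det A$, where
$$A=\sum_{i=1}^Fz_iz_i^T$$
is regarded as a map of $V$. Next draw $g\sim N(0,A^{-1})$ in $V$, and a standard Gaussian vector $\zeta$ in $V^\perp$. With $k=\lceil2304D/\nu\rceil$, set
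$$U=\operatorname{span}\{HA^{-1}z_1,\dots,HA^{-1}z_k,\ Hg,\ \zeta\}.\tag{3}$$
If $\nu<2304$, take $U=R^D$ instead.

### C. Selection of a Perceptron

Let $s=\dim U$. The perceptrons with weights in $U$ have VC-dimension at most $s$. We use two standard facts [17] about $M=\lceil C_0s\nu\ln\nu\rceil$ independent unlabeled samples.

1) These perceptrons produce at most $(eM/s)^s=\nu^{O(s)}$ labelings of the samples.
2) Fix one of them, $h^*$. With probability at least $1/2$, every one that agrees with $h^*$ on the samples differs from $h^*$ with probability at most $1/\nu$ under $p$.

The algorithm chooses one of the labelings uniformly at random and returns a perceptron that produces it.

### D. Summary of the Algorithm

1) Rescale the feature vectors as in Lemma 1.
2) Draw the frame and the vectors $g$ and $\zeta$, and form $U$.
3) Draw $M$ unlabeled samples, and choose a random labeling that can be realized in $U$.
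4) Test a perceptron with weights in $U$ that realizes this labeling. Accept it if it is $\nu$-weak. Otherwise return to Step 2).

## V. Two Synthetic Problems

In both problems a sample is built from a uniformly random *address* $t$ and independent uniform signs $\epsilon_j$. A target is built from a random injective *pointer* $J$ and independent uniform signs $\sigma_j$. The label is
$$f(x)=\sigma_{J(t)}\,\epsilon_{J(t)}.\tag{4}$$
A guess gains nothing at address $t$ unless it uses the right sign $\epsilon_{J(t)}$. We need pointers that are hard to predict, but for which (4) is still a perceptron.

### A. The Moment Curve With Random Signs

For $t\in[n]$ and $\epsilon\in\{-1,1\}^d$, define $x\in R^d$ by
$$x_j=\epsilon_j\,9^{tj},\qquad j\in[d].\tag{5}$$

*Lemma 2:* For every increasing $J:[n]\to[d]$ and every $\sigma$, some $w\in R^d$ satisfies $w^Tx\neq0$ and $\operatorname{sgn}(w^Tx)=\sigma_{J(t)}\epsilon_{J(t)}$ at all the points (5).

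*Proof:* Let $n_j$ be the number of addresses $t'$ with $J(t')\le j$. Put $a_1=0$, $a_{j+1}=a_j-2n_j-1$, and $w_j=\sigma_j3^{a_j}$. Then $|w_jx_j|=3^{a_j+2tj}$. From $j$ to $j+1$ the exponent changes by $2(t-n_j)-1$. This is at least $1$ for $j<J(t)$, and at most $-1$ for $j\ge J(t)$. Since $2\sum_{i\ge1}3^{-i}=1$, the term $j=J(t)$ is larger in magnitude than all the others together. Q.E.D.

*Problem 1* uses the samples (5) with $n=\lfloor d/2\rfloor$. Its pointer has a slope that fluctuates on all scales. Let
$$m=\lceil2\log_2\nu\rceil+4,\qquad L=2^m.$$
Give each dyadic interval $I=\{a2^i+1,\dots,(a+1)2^i\}$, where $a\ge0$ and $0\le i\le m$, an independent variable $Y_I$ that is uniform on $[0,1/(m+1)]$. Define
$$J(t)=\Big\lfloor\sum_{u=1}^t\Big(1+\sum_{I\ni u}Y_I\Big)\Big\rfloor.\tag{6}$$
Each summand lies in $[1,2]$, so $J$ is strictly increasing with values in $[d]$.

### B. Binary Features

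The numbers in (5) are too long to be encoded economically in bits. *Problem 2* therefore uses a shallow tree of random shifts. Let
$$R=\lceil(\log_2\nu)^{1/3}\rceil,\quad B=2^{R^2},\quad \ell=\lceil R^{-2}\log_2\nu\rceil+1,\quad W=16R\,4^R,$$
$$n_0=\big\lfloor d\big/\big(2(2^RBW)^\ell\big)\big\rfloor.\tag{7}$$
We assume $n_0\ge1$. The grid $G=\{0,\dots,2^R-1\}^R$ has $B$ points, and $G'=G+G$ has at most $2^RB$.

Addresses are $t=(t_0,\dots,t_\ell)\in[n_0]\times G^\ell$. The signs are indexed by $j=(j_0,\dots,j_\ell)\in[n_0]\times(G')^\ell$. Each prefix $j_{<i}=(j_0,\dots,j_{i-1})$, $1\le i\le\ell$, receives an independent uniform shift $s(j_{<i})\in G$. The pointer $J(t)=(J_0,\dots,J_\ell)$ is given by
$$J_0=t_0,\qquad J_i=t_i+s(J_{<i}).\tag{8}$$
It is injective, because $t_i=J_i-s(J_{<i})$.

To describe the samples, define the integer
$$b(t,j)=\sum_{i=1}^\ell W^{\ell-i}\,2j_i^Tt_i,$$
which lies in $[0,W^\ell)$. There are two features for every pair $(j,b)$ with $0\le b<W^\ell$. They equal $(\epsilon_j,\epsilon_j)$ if $j_0=t_0$ and $b=b(t,j)$, and they equal $(1,-1)$ otherwise. By (7) this uses at most $d$ features, and any remaining features are set to $1$. Appendix C shows that (4) is again a perceptron.

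## VI. Theoretical Analysis

### A. The Results

For $4\le\nu\le d$, the best generator for the worst distribution and target satisfies
$$\frac{d}{60\,\nu\log_2\nu}-1\ \le\ \ln\overline K\ \le\ \frac{C\,d\ln\nu}{\nu}.\tag{9}$$
The two exponents are both linear in $d$, and their ratio is $O(\ln^2\nu)$. The upper bound is achieved with perceptrons, while the lower bound holds for all classifiers. In the worst case, a more complicated architecture can thus save only logarithmic factors in the exponent.

### B. A Bound for Every Distribution

*Theorem 1:* Let $4\le\nu\le d$. For every distribution on $R^d$ and every target perceptron, the algorithm of Section IV has
$$\overline K\le\exp(C\,d\ln\nu/\nu).$$

The proof is in Appendix A. The bound does not depend on the margin or on the precision of the data.

### C. Lower Bounds for Every Generator

*Theorem 2:* Let $d\ge2$ and $\nu\ge4$. In Problem 1, every function $h:R^d\to[-1,1]$ satisfies
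$$\Pr_f\big(\langle h,f\rangle\ge2/\nu\big)\le2e^{-\Lambda},\qquad \Lambda=\frac{d}{60\,\nu\log_2\nu}.$$

*Theorem 3:* Let $\nu\ge4$. In Problem 2, whose samples lie in $\{-1,1\}^d$, every function $h$ with values in $[-1,1]$ satisfies
$$\Pr_f\big(\langle h,f\rangle\ge2/\nu\big)\le e^{-n_0},\qquad n_0\ge\Big\lfloor\frac{d}{\nu\,e^{C(\ln\nu)^{2/3}}}\Big\rfloor.$$

The proofs are in Appendixes B and C. Averaging over $h$ shows that every generator has a target with $\overline K\ge e^\Lambda/2$ in Problem 1, and a target with $\overline K\ge e^{n_0}$ in Problem 2.

### D. The Critical Weakness Factor

By (9), the number of draws is polynomial in $d$ for all distributions when $\nu=\Omega(d)$. It can be polynomial for all distributions only when $\nu=\Omega(d/\ln^2d)$. For binary features, Theorem 3 still requires $\nu\ge d^{1-o(1)}$. At the value $\nu=\sqrt{d/\ln d}$, which is critical for the uniform distribution, some distribution on the cube forces $\exp(d^{1/2-o(1)})$ draws.

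With $\nu=d$, guessing and voting solve every linearly separable problem. Theorem 1 applies to each reweighting of $N$ training samples. Boosting by majority [3] therefore gives a consistent unweighted vote of $O(d^2\ln N)$ perceptrons, after $d^{O(1)}\ln N$ draws on average.

### E. Metric Entropy Near One Half

Let $\mathcal N(d,\gamma)$ be the number of balls of radius $1/2-\gamma$ needed to cover all perceptrons, in the metric $\Pr(h\ne f)$ and for the worst $p$.

*Corollary 1:* For $1/d\le\gamma\le1/8$,
$$\frac{\gamma d}{60\log_2(1/\gamma)}-1\le\ln\mathcal N(d,\gamma)\le C\gamma d\ln(1/\gamma).$$
This holds whether or not the centers are required to be perceptrons.

*Proof:* The lower bound follows from Theorem 2 with $\nu=1/\gamma$. For the upper bound, cover the perceptrons by $\gamma^{-O(d)}$ balls of radius $\gamma$ centered at perceptrons [6]. Let $K_0$ be the bound of Theorem 1 for $\nu=1/(2\gamma)$, and make $O(K_0d\ln(1/\gamma))$ draws. With positive probability, each center is within $1/2-2\gamma$ of some draw. The extra factor is absorbed because $\ln d\le\gamma d\ln(1/\gamma)$. Q.E.D.

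### F. Effect of Feedback

A learner might adapt its guesses to the estimated errors of earlier ones. More generally, it might make statistical queries [18]. Such a query is a function $\chi(x,y)$ with values in $[-1,1]$, and the answer is $E[\chi(x,f(x))]$ to within a given tolerance.

*Corollary 2:* Let $24\le\nu\le d$, let $p$ be known, and let the tolerance be $2/\nu$. Then $\exp(Cd\ln\nu/\nu)$ queries always suffice to find a $\nu$-weak classifier. In Problem 1, $\Omega(e^\Lambda)-1$ queries are necessary to do so with probability $1/2$.

*Proof:* For the upper bound, query the correlation with $f$ of each center in Corollary 1, with $\gamma=3/\nu$. The center with the best answer has correlation at least $6/\nu-4/\nu$.

For the lower bound we use the usual adversary [19]. Write $\chi=\chi_0(x)+y\chi_1(x)$, where $|\chi_1|\le1$, and answer $E[\chi_0]$ whenever the tolerance permits. Fix the learner's random choices, and consider its run on these answers, which does not depend on $f$. By Theorem 2, each of its $Q$ answers is impermissible with probability at most $4e^{-\Lambda}$. Its output is $\nu$-weak with probability at most $2e^{-\Lambda}$. It therefore succeeds with probability at most $(4Q+2)e^{-\Lambda}$. Q.E.D.

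### G. Nonlinear Problems

Suppose the target is the sign of a polynomial of fixed degree $\kappa$. Then (9) holds with $d$ replaced by $\Theta(d^\kappa)$, and the critical weakness factor is $d^\kappa$ up to logarithms.

For the upper bound, apply Theorem 1 to the vector of monomials, so that the guesses are classifiers of degree $\kappa$.

For the lower bound, let $q=\lfloor d/\kappa\rfloor$. Use the features $\epsilon_{l,i}\,9^{tiq^l}$, where $0\le l<\kappa$ and $0\le i<q$, with independent signs. Write $j-1=\sum_lj_lq^l$ in base $q$. The product of the features $(l,j_l)$ is $9^{-t}$ times the coordinate $x_j$ in (5), with $\epsilon_j=\prod_l\epsilon_{l,j_l}$. These $q^\kappa$ signs are orthonormal, which is all that Appendix B uses.

### H. Tightness of Forster's Bound

The sign-rank of a matrix with entries $\pm1$ is the least rank of a real matrix with the same strict signs. Forster [7] proved that a Hadamard matrix of order $N$ has sign-rank at least $\sqrt N$. For Sylvester's matrices, tensor powers of the $4\times4$ case give the upper bound $N^{\log_43}$. Lemma 2 closes this gap. We have not found the following statement in the literature.

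*Theorem 4:* The Kronecker product of any two $n\times n$ sign matrices has sign-rank at most $2n-1$.

*Proof:* The entry in row $(\alpha,s)$ and column $(t,\beta)$ is $S_1(\alpha,t)S_2(s,\beta)$. Take $d=2n-1$. Assign to the row the target with $J(t)=t+s-1$ and $\sigma_j=S_1(\alpha,j-s+1)$. Assign to the column the sample with address $t$ and $\epsilon_j=S_2(j-t+1,\beta)$. Signs whose arguments are out of range are set to $1$. Then $\sigma_{J(t)}\epsilon_{J(t)}$ is the required entry, and Lemma 2 applies. Q.E.D.

Sylvester's matrix of order $N=4^i$ therefore has sign-rank between $\sqrt N$ and $2\sqrt N-1$. By [20], the unbounded-error communication complexity of the inner product modulo 2 on $n$ bits is $n/2+O(1)$. There are also at least $d^2/16$ exactly orthogonal perceptrons in $R^d$, which matches the order of Sherstov's bound [8].

## VII. Conclusions

Over arbitrary distributions, finding a weak classifier by guessing takes $\exp(d/\nu)$ draws, up to logarithmic factors in the exponent. Guessing and voting remain polynomial for every separable problem, but the critical weakness factor is essentially the square of its value for the uniform distribution. Neither binary features nor more complicated weak classifiers change its order $d^{1-o(1)}$.

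Two questions remain. We have not determined the power of $\ln\nu$ in (9). Also, the targets in both hard problems have very large weights, and the law for polynomially bounded weights may be different.

## Appendix A
## Proof of Theorem 1

*Proof of Lemma 1:* Work in the span of the support of $p$, where $E[xx^T]$ is positive definite. Let $S_0=2DI$, and define
$$q_i(x)=x^TS_i^{-1}x,\qquad S_{i+1}=2D\,E\Big[\frac{xx^T}{1+q_i(x)}\Big].$$
Every $S_i$ is positive definite. The update preserves the semidefinite order, and $S_1\preceq S_0$. Hence $S_i$ decreases to a limit $S$, and $q_i(x)$ increases to
$$q(x)=\sup_y\,(2y^Tx-y^TSy).$$
Let $V$ be the range of $S$. Then $q(x)=x^TS^{-1}x$ on $V$, with the inverse taken on $V$, and $q(x)=\infty$ elsewhere. Moreover,
$$2D\,E\Big[\frac{q_i}{1+q_i}\Big]=\operatorname{tr}(S_i^{-1}S_{i+1})\le D.$$
Letting $i\to\infty$ gives $p(V)\ge1/2$.

Put $c=(1+q)^{-1/2}$ and $H=(S/2D)^{-1/2}$. Dominated convergence gives $S=2D\,E[c^2xx^T]$, so $E[zz^T]=I_V$. On $V$ we have $\|z\|^2=2Dq/(1+q)\le2D$. Q.E.D.

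*Lemma 3:* The frame satisfies $E[A^{-1}]\preceq I_V/(2D)$. For every function $\phi\ge0$, it also satisfies $E\sum_i\phi(z_i)\le4D\,E\phi(z)$.

*Proof:* Let $A_n$ be the sum of $n$ independent copies of $zz^T$, and write $(n)_s=n(n-1)\cdots(n-s+1)$. Expand an $s\times s$ minor of $A_n$ by multilinearity in its rows. Terms that take two rows from the same copy vanish, and the other terms have independent rows. The mean of the minor is thus $(n)_s$ times the same minor of $I_V$. In particular,
$$E\det A_n=(n)_r,\qquad E\operatorname{adj}A_n=(n)_{r-1}I_V.$$
Adjugates of positive semidefinite matrices are positive semidefinite. Under the law of the frame, therefore,
$$E[A^{-1}]\preceq\frac{(F)_{r-1}}{(F)_r}I_V=\frac{I_V}{2D+1}.$$
Next, $\det(A_{F-1}+zz^T)=\det A_{F-1}+z^T(\operatorname{adj}A_{F-1})z$. So each $z_i$ has density $(F-r+\|z\|^2)/F\le4D/F$ relative to the law of $z$. Q.E.D.

*Proof of Theorem 1:* If $\nu<2304$, apply Section IV-C with $h^*=f$. With probability $e^{-O(d)}$, the output has error at most $1/\nu\le1/2-1/\nu$.

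Now let $\nu\ge2304$ and put $\delta=144/\nu\le1/16$. Then $k=\lceil16D\delta\rceil\le D$.

*1) Choice of scale.* Lower the threshold of the target slightly, so that its boundary has probability zero and it changes on a set of probability at most $1/(2\nu)$. Call the new target $f'$. For $x\in V$ we have $f'(x)=\operatorname{sgn}(v^Tz)$ for some $v\in V$, and $v^Tz\ne0$ almost surely on $V$. Define
$$\phi(z)=\min\{1,(v^Tz)^2\}.$$
As $v$ is scaled from zero to infinity, $E\phi(z)$ increases continuously from $0$ to $p(V)\ge1/2$. Scale $v$ so that $E\phi(z)=\delta$.

*2) Good frames.* Call a frame good if
$$\sum_i\phi(z_i)\le k,\qquad E_x\big[\phi(z)\,1\{z^TA^{-1}z>16\}\big]\le\delta/2.\tag{10}$$
By Lemma 3 and Markov's inequality, the first condition fails with probability at most $1/4$. For a fixed $z$, Lemma 3 and (2) give $E[z^TA^{-1}z]\le1$. The second quantity in (10) thus has mean at most $\delta/16$, and the second condition fails with probability at most $1/8$.

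In a good frame, at most $k$ indices have $|v^Tz_i|\ge1$. Goodness does not depend on the order of the frame, and its law is exchangeable. With probability at least $\frac12\binom Fk^{-1}$, therefore, the frame is good and all these indices lie in $[k]$. Fix such a frame.

*3) A noisy copy of the target is weak.* Let $\xi\sim N(0,A^{-1})$. Consider the classifier equal to $\operatorname{sgn}((v+\xi)^Tz)$ on $V$, and to $\operatorname{sgn}(\zeta^Tx)$ off $V$.

Off $V$, its expected correlation with $f'$ is zero. At a point of $V$ it is
$$\Pr(|N(0,1)|\le a)\ge\tfrac23\min\{1,a\},\qquad a=\frac{|v^Tz|}{\sqrt{z^TA^{-1}z}}.$$
When $z^TA^{-1}z\le16$, this is at least $\phi(z)/6$. By (10), the expected correlation over all $x$ is at least $\delta/12=12/\nu$. A correlation never exceeds $1$, so it is at least $6/\nu$ with probability at least $6/\nu$ over $(\xi,\zeta)$.

*4) The noisy copy can be guessed.* We have
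$$v=\sum_i(v^Tz_i)A^{-1}z_i=v_1+v_2,$$
where $v_1$ collects the terms with $i\le k$. The matrix with entries $z_i^TA^{-1}z_j$ is an orthogonal projection. Hence
$$v_2^TAv_2\le\sum_{i>k}(v^Tz_i)^2\le k.$$
The likelihood ratio of $v_2+\xi$ with respect to $g$ has second moment $\exp(v_2^TAv_2)\le e^k$. By the Cauchy–Schwarz inequality, an event of probability $\pi$ for $(v_2+\xi,\zeta)$ has probability at least $\pi^2e^{-k}$ for $(g,\zeta)$.

So with probability at least $(6/\nu)^2e^{-k}$, the classifier of Step 3), with $v_1+g$ in place of $v+\xi$, has correlation at least $6/\nu$ with $f'$. Almost surely, this classifier is the $p$-almost everywhere limit, as $T\to\infty$, of the perceptrons with weights $H(v_1+g)+T\zeta$. These weights belong to $U$. Thus some perceptron $h^*$ with weights in $U$ has $\langle h^*,f'\rangle\ge5/\nu$, and so $\langle h^*,f\rangle\ge4/\nu$.

*5) Selection.* By Section IV-C, with probability $\nu^{-O(k)}$ the output differs from $h^*$ on a set of probability at most $1/\nu$. Its correlation with $f$ is then at least $2/\nu$.

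Finally, $F\le3D$ gives $\binom Fk\le(3eD/k)^k\le\nu^k$. Multiplying the probabilities in Steps 2), 4), and 5) gives $\overline K\le\nu^{O(k)}$. Since $\nu\le d$, we have $k=O(d/\nu)$. Q.E.D.

## Appendix B
## Proof of Theorem 2

*Lemma 4:* Suppose there are $n$ equally likely addresses, and the signs $\epsilon_j$ are orthonormal and independent of the address. Let the target be (4), with $J$ injective and independent of $\sigma$. For every $h$ with values in $[-1,1]$, there is a nonnegative matrix $P$ with row sums at most $1$ such that, for $0<\lambda\le1$,
$$\Pr_f(\langle h,f\rangle\ge2/\nu)\le e^{-2\lambda n/\nu}\,E_J\prod_t\big(1+\lambda^2P(t,J(t))\big).\tag{11}$$

*Proof:* Let $\hat h(t,j)=E[h(x)\epsilon_j\mid t]$ and $P(t,j)=\hat h(t,j)^2$. Bessel's inequality bounds the row sums. By (4),
$$n\langle h,f\rangle=\sum_t\sigma_{J(t)}\hat h(t,J(t)).$$
Given $J$, the signs in this sum are independent, because $J$ is injective. Therefore
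$$E_\sigma e^{\lambda n\langle h,f\rangle}=\prod_t\cosh\big(\lambda\hat h(t,J(t))\big).$$
Now use $\cosh y\le1+y^2$ for $|y|\le1$, and Markov's inequality. Q.E.D.

*Lemma 5:* Let $\rho(u)=4(m+1)/\min\{u,L\}$. For $0=t_0<t_1<\dots<t_q\le n$ and any $j_1,\dots,j_q$, the pointer (6) satisfies
$$\Pr\big(J(t_i)=j_i\text{ for all }i\in[q]\big)\le\prod_{i=1}^q\rho(t_i-t_{i-1}).$$

*Proof:* Any $2^{a+1}-1$ consecutive positive integers contain a dyadic interval of length $2^a$. So $(t_{i-1},t_i]$ contains a dyadic interval $I_i$ with
$$\tfrac14\min\{t_i-t_{i-1},L\}\le|I_i|\le L.$$
Condition on all the variables except $Y_{I_1},\dots,Y_{I_q}$, and reveal these in order. The values $J(t_1),\dots,J(t_{i-1})$ are known before $Y_{I_i}$ is revealed. At that time, $J(t_i)$ is the integer part of a known number plus $|I_i|Y_{I_i}$. It equals $j_i$ with conditional probability at most $(m+1)/|I_i|$. Q.E.D.

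*Proof of Theorem 2:* Take $\lambda=1/(4(m+1))$, and expand the product in (11). The rows of $P$ sum to at most $1$, so Lemma 5 gives
$$E\prod_{i=1}^qP(t_i,J(t_i))\le\prod_{i=1}^q\rho(t_i-t_{i-1}).$$
The gaps $t_i-t_{i-1}$ add up to at most $n$. Consequently,
$$E\prod_t\big(1+\lambda^2P(t,J(t))\big)\le e^{n/L}\sum_{q\ge0}\Big(\lambda^2\sum_{u\ge1}\rho(u)e^{-u/L}\Big)^q.\tag{12}$$
Splitting the inner sum at $u=L$ gives
$$\sum_{u\ge1}\rho(u)e^{-u/L}\le4(m+1)(2+\ln L)\le8(m+1)^2=\frac1{2\lambda^2}.$$
The right side of (12) is thus at most $2e^{n/L}$.

For $\nu\ge4$ we have $m+1\le2\log_2\nu+6\le\min\{4\nu,\,5\log_2\nu\}$, and $L\ge16\nu^2$. Hence $1/L\le\lambda/\nu$. Since $n\ge d/3$, inequality (11) gives
$$\Pr_f(\langle h,f\rangle\ge2/\nu)\le2e^{-\lambda n/\nu}\le2\exp\Big(-\frac d{60\,\nu\log_2\nu}\Big).$$
Q.E.D.

## Appendix C
## Proof of Theorem 3

*Proof:* The parameters satisfy
$$R\ge2,\qquad \ell\le R+1,\qquad 2^\ell\le B,\qquad \nu\le B^{\ell-1}\le\nu B.$$
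The denominator in (7) is therefore $\nu\,2^{O(R^2)}$, which gives the stated bound on $n_0$.

*1) The target is a perceptron.* Define
$$a_j=\sum_{i=1}^\ell W^{\ell-i}\big(2j_i^Ts(j_{<i})-\|j_i\|^2\big).$$
Give both features of the pair $(j,b)$ the weight $\sigma_jd^{\,a_j+b}$. Then
$$w^Tx=2\sum_{j:\,j_0=t_0}\sigma_j\epsilon_j\,d^{\,a_j+b(t,j)}.\tag{13}$$
The exponent equals $\sum_iW^{\ell-i}e_i$, where
$$e_i=\|t_i+s(j_{<i})\|^2-\|j_i-t_i-s(j_{<i})\|^2$$
is an integer with $|e_i|\le W/4$.

Suppose $j$ first differs from $J(t)$ at level $i$. The earlier terms of the two exponents agree, and $e_i$ is smaller for $j$ by at least $1$. The exponent of $j$ is thus smaller by at least
$$W^{\ell-i}-\frac W2\cdot\frac{W^{\ell-i}-1}{W-1}\ge1.$$
The sum (13) has fewer than $d$ terms, so the term $j=J(t)$ decides its sign. This proves (4).

*2) The pointer is unpredictable.* Take $\lambda=1/B$ and $c_i=\lambda^2(2/B)^i$. Consider a pointer $J:G^i\to(G')^i$ generated by $i\le\ell$ levels of shifts, as in (8). We claim that every nonnegative matrix $P$ with row sums at most $1$ satisfies
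$$E\prod_{t\in G^i}\big(1+\lambda^2P(t,J(t))\big)\le1+c_i|P|,\tag{14}$$
where $|P|$ is the sum of all its entries.

For $i=0$ this is an equality. Assume it for $i<\ell$, and consider $i+1$ levels. Condition on the first shift $s$. The $B$ values of $t_1$ lead to distinct prefixes $t_1+s$, so their subtrees use independent shifts.

Let $\mu_s$ be the sum of the entries $P(t,j)$ with $j_1=t_1+s$. Then $\mu_s\le B^{i+1}$ and $\sum_s\mu_s\le|P|$. In particular, $c_i\mu_s\le2^i/B\le1$. Applying (14) to each subtree bounds the conditional expectation by
$$e^{c_i\mu_s}\le1+2c_i\mu_s.$$
Averaging over the $B$ values of $s$ gives $1+c_{i+1}|P|$, which proves the claim.

*3) Conclusion.* For each value of $t_0$, the bound (14) is at most $1+\lambda^22^\ell\le2$. The $n_0$ trees are independent, and there are $n=n_0B^\ell$ addresses. Lemma 4 now gives
$$\Pr_f(\langle h,f\rangle\ge2/\nu)\le2^{n_0}\exp\big(-2n_0B^{\ell-1}/\nu\big)\le e^{-n_0}.$$
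Q.E.D.

## References

[1] C. Ji and S. Ma, "Combinations of weak classifiers," *IEEE Trans. Neural Networks*, vol. 8, pp. 32–42, 1997.

[2] R. E. Schapire, "The strength of weak learnability," *Machine Learning*, vol. 5, pp. 197–227, 1990.

[3] Y. Freund, "Boosting a weak learning algorithm by majority," *Inform. Comput.*, vol. 121, pp. 256–285, 1995.

[4] E. M. Kleinberg, "Stochastic discrimination," *Ann. Math. Artificial Intell.*, vol. 1, pp. 207–239, 1990.

[5] P. M. Long and R. A. Servedio, "Learning large-margin halfspaces with more malicious noise," in *Advances in Neural Information Processing Systems 24*, 2011.

[6] D. Haussler, "Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension," *J. Combin. Theory A*, vol. 69, pp. 217–232, 1995.

[7] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Comput. Syst. Sci.*, vol. 65, pp. 612–625, 2002.

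[8] A. A. Sherstov, "Halfspace matrices," *Comput. Complexity*, vol. 17, pp. 149–178, 2008.

[9] I. Diakonikolas, C. Tzamos, and D. M. Kane, "A strongly polynomial algorithm for approximate Forster transforms and its application to halfspace learning," in *Proc. 55th ACM Symp. Theory of Computing*, 2023.

[10] J. Alman, S. Patel, and R. A. Servedio, "Learning functions of halfspaces," arXiv:2603.08700, 2026.

[11] R. A. Maronna, "Robust M-estimators of multivariate location and scatter," *Ann. Statist.*, vol. 4, pp. 51–67, 1976.

[12] M. Dereziński, M. K. Warmuth, and D. Hsu, "Unbiased estimators for random design regression," *J. Machine Learning Res.*, vol. 23, 2022.

[13] R. Beigel, "Perceptrons, PP, and the polynomial hierarchy," *Comput. Complexity*, vol. 4, pp. 339–349, 1994.

[14] V. Strassen, "Relative bilinear complexity and matrix multiplication," *J. Reine Angew. Math.*, vol. 375/376, pp. 406–443, 1987.

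[15] I. Benjamini, R. Pemantle, and Y. Peres, "Unpredictable paths and percolation," *Ann. Probab.*, vol. 26, pp. 1198–1211, 1998.

[16] O. Häggström and E. Mossel, "Nearest-neighbor walks with low predictability profile and percolation in $2+\epsilon$ dimensions," *Ann. Probab.*, vol. 26, pp. 1212–1231, 1998.

[17] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *J. ACM*, vol. 36, pp. 929–965, 1989.

[18] M. Kearns, "Efficient noise-tolerant learning from statistical queries," *J. ACM*, vol. 45, pp. 983–1006, 1998.

[19] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich, "Weakly learning DNF and characterizing statistical query learning using Fourier analysis," in *Proc. 26th ACM Symp. Theory of Computing*, 1994, pp. 253–262.

[20] R. Paturi and J. Simon, "Probabilistic communication complexity," *J. Comput. Syst. Sci.*, vol. 33, pp. 106–123, 1986.
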